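# Cheap Means, Costly Slopes: Minimax Regret for Nonlinear Contextual Pricing in Purchase-Driven Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zou, Li and Zheng (2026) study contextual pricing when purchases move a shared system state. For $\gamma$-Hölder mean valuations of $d$ covariates and an unknown $\beta$-Hölder noise tail, they obtain regret $\widetilde O(T^{(2\beta-1)/(4\beta-3)}+T^{(2\gamma+d)/(4\gamma+d)})$. This is also the best bound known for a single state. We show how far it can be improved. Every policy has worst-case regret $\Omega(T^{e_*})$, where
$$e_*=\max\Big\{\frac{d}{2\gamma+d},\ \frac{2\tau+1}{4\tau+1},\ \frac{3}{2\beta+1}\Big\},\qquad \tau=(\beta-1)\max\Big\{1,\frac\gamma\beta\Big\}.$$
The middle term comes from markets in which a change in the mean conceals a change in the noise. We construct a policy with regret $\widetilde O(T^{e_*})$ under unknown scales and purchase-driven transitions. The bounds match for all $(\beta,\gamma,d)$ when the covariate density is known. When it is unknown, they match outside an explicit window that requires $d\ge5$ and $2<\beta<2.79$.

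## 1 Introduction

To improve a quote, a seller needs two numbers: the probability that the customer buys, and the slope of that probability in the price. Ordinary sales reveal the first. The second may require price experiments, which cost revenue. When both the mean valuation and the valuation noise are nonparametric, regret depends on how much of the model must be learned by experiment.

Zou, Li and Zheng (2026), henceforth ZLZ, pose this problem in a system whose state responds to purchases. Their policy, SHAPE, estimates means and state scales from uniformly random prices and freezes the estimates. It then learns a price map together with the future value of a purchase. For Hölder means, their Corollary 3 gives
$$\mathrm{Reg}_T=\widetilde O\big(T^{\alpha}+T^{(2\gamma+d)/(4\gamma+d)}\big),\qquad \alpha=\frac{2\beta-1}{4\beta-3}.\tag{1.1}$$
Their lower bound uses finitely supported covariates. It does not apply to the Hölder class, in which covariates have a density.

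In this paper we show that both terms of (1.1) can be improved, and we identify the limit. It is the exponent
$$e_*=\max\Big\{\frac{d}{2\gamma+d},\ \frac{2\tau+1}{4\tau+1},\ \frac{3}{2\beta+1}\Big\},\qquad \tau=(\beta-1)\max\{1,\gamma/\beta\}.\tag{1.2}$$

### 1.1 Main contributions

First, we prove the lower bound $\Omega(T^{e_*})$. Its new part is the middle term. We perturb the noise and the mean together, so that sales at the reference prices barely change while the optimal prices move. For $\gamma\le\beta$, this forces regret $T^\alpha$ even with uniform covariates. For $\gamma>\beta$, the construction uses a nearly constant mean and gives an exponent that depends on both smoothness orders.

Second, we give a matching policy. Within a state, the demand slope is a function of the purchase probability alone. The $d$-dimensional part of the problem can therefore be learned from ordinary sales. When the mean is smoother than the noise, ordinary sales also reduce the unknown slope curve to a short list. This step uses an isoperimetric argument and needs no assumption on the distribution of the mean valuation.

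Third, we determine exactly when (1.1) is optimal: if and only if $\gamma\ge d(\beta-1)$ and either $\gamma\le\beta$ or $\beta=2$. Table 1 gives examples.

**Table 1.** Regret exponents, with unknown covariate density.

| $(\beta,\gamma,d)$ | $(2,1,3)$ | $(2,2,10)$ | $(3,3,1)$ | $(3,6,1)$ | $(3,6,10)$ |
|---|---|---|---|---|---|
| Bound (1.1) | $5/7$ | $7/9$ | $5/9$ | $5/9$ | $11/17$ |
| Minimax | $3/5$ | $5/7$ | $5/9$ | $9/17$ | $9/17$ |

### 1.2 Related literature

**Pricing with nonparametric means.** E. Chen et al. (2024) study the doubly nonparametric model. Fan et al. (2026) prove (1.1) for one state, and ZLZ extend it to purchase-driven systems. All three learn the mean from forced exploration. We take the model, the purchase shadow and the uniform-price identities from ZLZ. N. Chen and Gallego (2021) study general nonparametric demand, where slopes cannot be pooled across covariates.

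**Pricing with linear means.** Fan et al. (2026) show that $\alpha$ is the minimax exponent over arbitrary covariate laws. Wang and Chen (2025) had settled $\beta=2$. Gong et al. (2026) obtain $(\beta+1)/(2\beta+1)$ without unimodality. With diverse features, Chai et al. (2026) estimate the noise from exploitation data and obtain $\max\{1/2,3/(2\beta+1)\}$. This is the limit of $e_*$ as $\gamma\to\infty$, and the third term of (1.2) is theirs. Javanmard and Nazerzadeh (2019) learn the mean without exploration when the noise law is known.

**Techniques.** Our lower bound builds on the uninformative prices of Broder and Rusmevichientong (2012) and on Assouad's method (Tsybakov, 2009). The first term of (1.2) is the usual regression rate. The policy uses one-point gradient estimates (Flaxman et al., 2005), the small-ball method (Koltchinskii and Mendelson, 2015) and linear estimators obtained by duality (Donoho, 1994).

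### 1.3 Organization and notation

Section 2 gives the model, Section 3 the policy and Section 4 the regret bounds. Section 5 concludes, and the appendices contain the proofs.

A function is $\gamma$-Hölder with radius $L$ if its derivatives through order $j=\lceil\gamma\rceil-1$ are bounded by $L$, and those of order $j$ are $(\gamma-j)$-Hölder continuous with constant $L$. Constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $K,d,\beta,\gamma$ and the bounds in Section 2. We put $\ell=\log T$ and take $T$ large. "With high probability" means with probability at least $1-T^{-3}$. The norm $\|\cdot\|_2$ is that of Lebesgue measure on $[0,1]^d$, and $\|\cdot\|_B$ is the supremum norm on a set $B$. For a vector $h$, $\operatorname{span}(h)=\max h-\min h$.

## 2 Model, information, and benchmark

### 2.1 Valuations and purchase-driven dynamics

In period $t$ the seller sees a state $S_t\in[K]$ and covariates $X_t\in[0,1]^d$. It posts $p_t\in\mathcal P=[p_L,p_U]$ and observes $Y_t=\mathbf 1\{V_t\ge p_t\}$, where
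$$V_t=m_*(X_t,S_t)+\sigma_{S_t}\xi_t\in\mathcal P .$$
The sequences $(X_t)$ and $(\xi_t)$ are i.i.d. and mutually independent. The noise has mean zero, variance one and survival function $g$. The next state is drawn from $P_{Y_t}(\cdot\mid S_t)$.

The seller does not know $m_*$, $\sigma$, $g$, $P_0$ or $P_1$. The regret $\mathrm{Reg}_T$ is its expected revenue shortfall over $T$ periods, relative to the best policy that knows the model.

### 2.2 Regularity and the stationary oracle

The seller is given constants $c_0,L>0$, orders $\gamma>0$ and $\beta\ge2$, and compact intervals $\mathcal I,\mathcal Z,\mathcal Q$.

**Assumption 1 (Smoothness and design).** Each $m_*(\cdot,s)$ is $\gamma$-Hölder, and $g$ is $\beta$-Hölder on $\mathcal I$, with radius $L$. The scales and the covariate density take values in $[c_0,1/c_0]$.

**Assumption 2 (Revenue geometry).** For $z\in\mathcal Z$, the function $f_z(q)=qg(q-z)$ has a maximizer $\psi(z)$ at least $c_0$ inside $\mathcal Q$, and $f_z(\psi(z))-f_z(q)\ge c_0(q-\psi(z))^2$ on $\mathcal Q$. The function $f_z$ is $c_0$-strongly concave within $c_0$ of $\psi(z)$, and $\psi$ is $L$-Lipschitz.

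**Assumption 3 (Coverage).** We have $c_0\le g\le1-c_0$ on $\mathcal I$ and $m_*(x,s)+\sigma_s\mathcal I\subset\mathcal P$. Every entry of $P_0+P_1$ is at least $c_0$.

**Assumption 4 (Stationary oracle).** There are $\rho^*$ and $h^*$ such that, with the *purchase shadow* $b^*=(P_1-P_0)h^*$,
$$\rho^*+h^*(s)=(P_0h^*)(s)+\mathbb E_X\max_{p\in\mathcal P}\,(p+b_s^*)\,g\Big(\frac{p-m_*(X,s)}{\sigma_s}\Big).\tag{2.1}$$
For every $(x,s)$, the index $z=\{m_*(x,s)+b_s^*\}/\sigma_s$ is at least $c_0$ inside $\mathcal Z$. The maximum is attained at $p^*(x,s)=\sigma_s\psi(z)-b_s^*$, and $\psi(z)-z$ is at least $c_0$ inside $\mathcal I$.

These conditions follow from those of ZLZ's Corollary 3, with their $\mathcal W$ as our $\mathcal I$ and their $\mathcal Z^+$ as our $\mathcal Z$.

Let $\Delta_t\ge0$ be the amount by which $p_t$ falls short of the maximum in (2.1). All transition probabilities under $p^*$ are at least $c_0^2$, so $h^*$ has bounded span. Telescoping (2.1) gives
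$$\Big|\mathrm{Reg}_T-\mathbb E\sum_{t\le T}\Delta_t\Big|\le\operatorname{span}(h^*)\le C\tag{2.2}$$
(ZLZ, Proposition 1).

## 3 The list-and-select pricing policy

### 3.1 Slopes as functions of purchase probability

We describe the policy in one state $s$ and drop that index. Write $m=m_*(\cdot,s)$ and $G(a)=g(a/\sigma_s)$, so that price $p$ sells with probability $G(p-m(x))$. We call $p-m(x)$ the *residual*.

**Lemma 1 (Local structure).** *The range $J$ of $p^*-m$ is an interval, and there are constants $0<c_1<C_1$ with the following properties.*

*(a) The $c_1$-neighborhood of $J$ lies in $\sigma_s\mathcal I$. On it, $G$ is $\beta$-Hölder with radius $C_1$ and $G'\le-c_1$.*

*(b) We have $p^*-m=A^*\circ m$ for some $A^*\in\mathcal A$. Here $\mathcal A$ is the set of functions on $\mathbb R$ whose difference quotients lie in $[-C_1,-c_1]$.*

*(c) The marginal revenue $p\mapsto G(p-m(x))+(p+b^*)G'(p-m(x))$ vanishes at $p^*(x)$. Within $c_1$ of that point, its difference quotients lie in $[-C_1,-c_1]$.*

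By (a), a customer who buys with probability $\lambda$ has demand slope $\phi_G(\lambda)$, where $\phi_G=G'\circ G^{-1}$. Marginal revenue is therefore $\lambda+(p+b^*)\phi_G(\lambda)$. The policy estimates this expression and takes gradient steps.

### 3.2 Initial inputs and tuning

A *batch of size $n$* consists of $\lceil Cn\rceil$ periods under a fixed pricing rule. We keep its first $n$ customers in each state.

An initial $O(\sqrt T)$ periods produce a price function $p_{\rm init}$, a Hölder function $\widehat m$ and a shadow $\widehat b$. They are within $T^{-\kappa}$ of $p^*$, $m$ and $b^*$ in supremum norm, for a constant $\kappa>0$ (Appendix A.3).

Let $\widehat J$ be the $c_1/2$-neighborhood of the convex hull of the range of $p_{\rm init}-\widehat m$. Let $\mathcal G$ consist of the functions on $\widehat J$ that obey the bounds in Lemma 1(a). Then $G\in\mathcal G$. We extend each $\widetilde G\in\mathcal G$ and each $\phi_{\widetilde G}$ by constants. These functions are uniformly Lipschitz.

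The exceptional window is
$$2<\beta<\gamma,\qquad \frac{\beta-1}{2\beta-1}<\frac\gamma d<\min\Big\{\frac12,\frac1{2\beta-3}\Big\}.\tag{3.1}$$
Set $e=\alpha$ if (3.1) holds and the covariate density is unknown. Otherwise set $e=e_*$. In both cases $e\ge e_*>1/2$.

Epoch $k\ge0$ has size $n=\lceil T^\kappa\varrho^k\rceil$, where $\varrho^{-1}=1-c_1/(2C_1)$. Put
$$\bar n=n/\ell^4,\qquad \theta=\bar n^{-(1-e)/2},\qquad w=\theta^{1/(\beta-1)},\qquad \eta=w^{\beta/2}\ge\theta .$$
The three terms of (1.2) give, in order,
$$\bar n\theta^{2+d/\gamma}\ge1,\qquad \bar n\theta^4\ge\theta^{-1/\tau},\qquad \bar nw^{2\beta+1}\ge1.\tag{3.2}$$

### 3.3 The complete policy

Let $\mathcal K$ be the set of price functions with $\|p-p_{\rm init}\|_\infty\le T^{-\kappa}$. When $e<\alpha$, we also require
$$\|p-\widehat m-A\circ\widehat m\|_\infty\le(1+C_1)\eta\quad\text{for some }A\in\mathcal A.\tag{3.3}$$
This set is closed and convex in $L^2$. Starting from $p=p_{\rm init}$, the policy repeats the following epoch in all states in parallel.

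**Algorithm 1 (One epoch).**

1. Project $p$ onto $\mathcal K$ in $L^2$.
2. Run a batch of size $n$ at prices $p(X)$. Fit the purchase probability $\widehat\lambda(x)$ by least squares over a $\theta$-net of the functions $\widetilde G(p-\widetilde m)$, with $\widetilde G\in\mathcal G$ and $\widetilde m$ in the Hölder ball. Build the list $\mathcal L\subset\mathcal G$ of Proposition 1.
3. Run a batch of size $n$ at prices $p(X)+\zeta\theta$, with independent fair signs $\zeta$. Let $\widehat\phi$ be the least-squares fit of $\zeta Y/\theta$ among the functions $\phi_{\widetilde G}\circ\widehat\lambda$, $\widetilde G\in\mathcal L$.
4. Replace $p$ by $p+C_1^{-1}\{\widehat\lambda+(p+\widehat b)\widehat\phi\}$.
5. Update $\widehat b$, and also $\widehat m$ if $e<\alpha$, as in Appendix C.

If an object is undefined or a price is infeasible, the policy posts $p_L$ from then on.

## 4 Regret guarantees and the minimax exponent

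### 4.1 Overall regret guarantee

**Theorem 1 (Upper bound).** *Under Assumptions 1–4, from every initial state, the policy satisfies $\mathrm{Reg}_T\le CT^e\log^6T$.*

Selecting from $\mathcal L$ in Step 3 adds squared error of order $\log|\mathcal L|/(n\theta^2)$. To keep this at $\theta^2$, we need $\log|\mathcal L|\lesssim n\theta^4$.

**Proposition 1 (A short list from ordinary sales).** *Let $p\in\mathcal K$. If $e<\alpha$, suppose also that $\widehat m$ lies in the Hölder ball and $\|\widehat m-m\|_\infty\le\eta$. From the batch in Step 2 one can compute a list $\mathcal L\subset\mathcal G$ with $\log|\mathcal L|\lesssim n\theta^4$. With high probability, some $\widetilde G\in\mathcal L$ satisfies*
$$\big\|\big(|\widetilde G-G|+|\widetilde G'-G'|\big)\circ(p-m)\big\|_2^2\lesssim\ell\theta^2.\tag{4.1}$$

A net of $\mathcal G$ spends a few parameters on each of $1/w$ residual cells. This is affordable only when $e\ge\alpha$. When $\gamma>\beta$, it suffices to guess $G$ on about $w^{-\beta/\gamma}$ *anchor* cells.

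Sales in anchor cells reveal the mean on a family of level sets. These sets are close enough together that smoothness determines the mean between them. Sales between them then reveal the rest of $G$.

### 4.2 The lower bound

**Theorem 2 (Lower bound).** *Fix $K,d\ge1$, $\beta\ge2$ and $\gamma>0$. There are horizon-independent bounds in Assumptions 1–4 such that, for all large $T$, every policy has regret at least $cT^{e_*}$ on some model in the class. This holds even if the covariates are uniform and the seller knows their law, the scales and the transition kernels. The hard models also satisfy the assumptions of ZLZ's Corollary 3.*

For the middle term, we place $M$ bumps of width $w$ and height $w^\beta$ on the noise tail. Each moves some optimal prices by $\theta=w^{\beta-1}$. We then add bumps to the mean that cancel the effect on purchase probabilities at the reference prices.

These compensating bumps have width $1/M$ in covariate space, so smoothness requires $w^\beta\lesssim M^{-\gamma}$. Also $w\lesssim1/M$, and the two constraints give $\theta\asymp M^{-\tau}$. Learning one bump now costs regret $\theta^{-2}$, while ignoring it costs $T\theta^2/M$. Balancing the two gives $T^{(2\tau+1)/(4\tau+1)}$.

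**Corollary 1 (Minimax regret).** *For the class in Theorem 2, minimax regret is $\widetilde\Theta(T^{e_*})$ if (3.1) fails or the covariate density is known. With or without that knowledge, the exponent in (1.1) is minimax if and only if $\gamma\ge d(\beta-1)$ and either $\gamma\le\beta$ or $\beta=2$.*

*Proof.* The first claim combines the theorems. We always have $e\le\max\{\alpha,d/(2\gamma+d)\}$. If $\gamma<d(\beta-1)$, both numbers are below $(2\gamma+d)/(4\gamma+d)$. Otherwise the exponent in (1.1) is $\alpha$ and (3.1) fails. In that case $e_*=\alpha$ exactly when $\gamma\le\beta$ or $\beta=2$. ∎

**Remark 1 (The role of state-specific scales).** The improvement uses ZLZ's restriction that the scale depends only on the state. If the scale may also be a $\gamma$-Hölder function of the covariates, regret $cT^{(2\gamma+d)/(4\gamma+d)}$ is unavoidable (Appendix D.4).

## 5 Conclusion

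Learning a nonlinear mean through forced exploration can be polynomially wasteful. Price experiments are needed only to separate the mean from the noise along one dimension, and $\tau$ measures the difficulty of that separation.

One case remains open. In the window (3.1), with unknown covariate density, we show only that the minimax exponent lies in $[e_*,\alpha]$. Our policy also searches large finite lists, and we make no claim about its running time.

## Appendix A. Preliminaries and initialization

### A.1 Proof of Lemma 1

The oracle residual $\sigma_s\{\psi(z)-z\}$ is a Lipschitz function $A^*$ of $m(x)$. Since $m$ is continuous, $J$ is an interval. At $a=A^*(m(x))$, the first-order condition is
$$G(a)+\{m(x)+b^*+a\}G'(a)=0 .$$
The bracket is bounded and $G\ge c_0$, so $G'\le-c$ on $J$. Since $G'$ is Lipschitz, (a) follows.

The same equation expresses $m(x)$ as a Lipschitz function of $a$. Hence the difference quotients of $A^*$ are bounded away from zero. Adding the optimality inequalities at two nearby mean values $y,y'$ gives $(y-y')\{G(A^*(y))-G(A^*(y'))\}\ge0$, so $A^*$ decreases. Extending it linearly proves (b). Part (c) follows from Assumptions 1 and 2. ∎

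### A.2 Standard estimates

Under every rule that we use, both purchase outcomes have probability at least $c$, and so does every transition. With high probability, a batch therefore contains $n$ visits to each state. A visit is determined before its customer is drawn, so the retained records of a state can be treated as an i.i.d. sample.

We use the following facts. The statistical ones hold with high probability.

**(E1)** Suppose the responses and all functions in a finite class $\mathcal F$ are bounded by $B$, and let $f_0$ be the regression function. By Bernstein's inequality, the least-squares fit satisfies
$$\|\widehat f-f_0\|_2^2\lesssim\min_{f\in\mathcal F}\|f-f_0\|_2^2+B^2(\log|\mathcal F|+\ell)/n .$$

**(E2)** A $\gamma$-Hölder ball in dimension $d$ has a supremum-norm $\delta$-net of logarithmic size $O(\delta^{-d/\gamma})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

**(E3)** Suppose bounded responses have conditional mean uniformly within $\delta$ of $m$. Then cellwise polynomial regression has uniform error $O((\ell/n)^{\gamma/(2\gamma+d)}+\delta)$. This is ZLZ's Lemma 3, with $\delta$ added to the Taylor remainder in its proof. Projecting onto the Hölder ball at most doubles the error.

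**(E4)** Let prices be uniform on $\mathcal P$ and put $B=p_U-p_L$. Then $p_L+BY$ has conditional mean $m$, and $2B(p-p_L)Y$ has conditional mean $(m-p_L)^2+\sigma_s^2$.

Fix $\widehat m$ with $u=\widehat m-m$ uniformly $o(1)$, and put $\overline G(a)=\mathbb E\,G(a+u(X))$. For a smooth, symmetric, compactly supported kernel $k$ of order $\lceil\beta\rceil$, the estimator
$$\widehat G(a)=\frac Bn\sum_iY_i\,k_h\big(p_i-\widehat m(X_i)-a\big)$$
has mean $k_h*\overline G$. With $h=(\ell/n)^{1/(2\beta+1)}$, the usual kernel bounds give $|\widehat G-\overline G|\lesssim h^\beta$ and $|\widehat G'-\overline G'|\lesssim h^{\beta-1}$. All this holds uniformly at a fixed distance inside $\sigma_s\mathcal I$.

**(E5)** A Bellman or policy-evaluation operator $\widehat{\mathcal T}$ whose transition probabilities are at least $c$ contracts span. Its relative value therefore satisfies $\operatorname{span}(\widehat h-h^*)\lesssim\operatorname{span}(\widehat{\mathcal T}h^*-h^*)$.

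### A.3 Initialization

Run two uniform-price batches of size $\lceil\sqrt T\rceil$. By (E3) and (E4), the first estimates $m$ and $\sigma_s$, and the second estimates $G$, with polynomially small uniform errors. From the second, also form the empirical kernels $\widehat P_0,\widehat P_1$ and the empirical covariate law.

Solve the plug-in version of (2.1) over prices whose estimated standardized residual is at least $c_0/2$ inside $\mathcal I$. These prices are feasible and include $p^*$. By (E5), $\widehat b=(\widehat P_1-\widehat P_0)\widehat h$ has polynomially small error.

Let $p_{\rm init}(x)$ maximize the plug-in objective among those of these prices for which $(p+\widehat b)/\widehat\sigma_s$ is at least $c_0/2$ inside $\mathcal Q$. By quadratic growth, $\|p_{\rm init}-p^*\|_\infty$ is polynomially small. This defines $\kappa$.

## Appendix B. The short list

We prove Proposition 1. If $e\ge\alpha$, let $\mathcal L$ be a $\theta$-net of $\mathcal G$ in the $C^1$ norm. By (E2), $\log|\mathcal L|\lesssim\theta^{-1/(\beta-1)}\le\bar n\theta^4$, and (4.1) holds.

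Now let $e<\alpha$. Then $2<\beta<\gamma$ and $\gamma/d>(\beta-1)/(2\beta-1)$. In particular, $\eta=o(w)$. If the density is unknown, (3.1) fails, so $d/\gamma\le2$ or $d/\gamma\le2\beta-3$. The third or the first inequality of (3.2), respectively, then gives
$$\bar nw^{1+\beta d/\gamma}\ge1.\tag{B.1}$$

Take $A$ from (3.3) and put
$$u=\widehat m-m,\qquad \widehat a=p-\widehat m,\qquad \bar a=A\circ\widehat m .$$
The seller knows $\widehat a$ and $\bar a$, and $\bar a$ is Lipschitz. Both $\widehat a$ and the true residual $\widehat a+u$ are uniformly within $O(\eta)$ of $\bar a$.

### B.1 Strata, blocks and anchors

Let $\nu$ be the law of $\bar a$ under Lebesgue measure, and define the tail mass
$$F(y)=\min\{\nu(-\infty,y],\ \nu[y,\infty)\}.$$
Then $\nu\{F\le\delta\}\le2\delta$ for every $\delta$.

We use wider cells where $F$ is small. For each $v=2^iw$ with $i\ge1$, up to a small constant, put
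$$\mu=(w/v)^{2\beta-2},\qquad r=v^{\beta/\gamma},\qquad \Sigma=\{y:\mu<F(y)\le2^{2\beta-2}\mu\}.$$
The stratum $\Sigma$ is a union of at most two intervals, and $\nu(\Sigma)\lesssim\mu$. The strata together omit mass $O(\theta^2)$. Moreover,
$$\bar n\mu v\ge v^{-2\beta},\qquad\text{and}\qquad \bar n\mu v\ge r^{-d}\ \text{ if the density is unknown.}\tag{B.2}$$
Each inequality compares two powers of $v$. It holds at $v=w$ by (3.2) or (B.1), and at $v=1$ because $\bar n\theta^2\ge1$.

Fix $v$ and divide $\mathbb R$ into cells of width $v$. Call a cell *relevant* if it meets $\Sigma$. The $O(1)$ relevant cells whose closure is not inside $\Sigma$ are declared *anchors*.

Group the other relevant cells greedily into maximal consecutive *blocks* of $\nu$-mass at most $r\mu/(16d)$. A heavier cell forms its own block. Any two adjacent blocks together exceed the threshold, so there are $O(1/r)$ blocks.

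Let $D=\lceil\gamma\rceil$. In a block with fewer than $4D$ cells, every cell is an anchor. In a larger block $I$, choose $D$ anchors at mutual distances at least $|I|/(2D)$. The remaining cells are *targets*. There are $O(1/r)$ anchors at this scale.

### B.2 A small-ball inequality

Fix a target $B$ in a block $I$. Fix functions $G_{B'}\in\mathcal G$, where $B'$ ranges over $B$ and the anchors of $I$. Let $Q$ be a polynomial of degree below $\beta$. Let $U$ be a piecewise polynomial of degree below $D$ on a grid of cubes of side $r$. Define
$$H_{Q,U}(x)=Q(\widehat a(x))\,\mathbf 1\{B'=B\}+G_{B'}'(\widehat a(x))\,U(x)\qquad\text{when }\bar a(x)\in B',$$
and set $H_{Q,U}=0$ elsewhere. The next lemma says that a change $U$ in the mean cannot conceal a change $Q$ in the noise tail.

**Lemma 2 (Anchors prevent concealment).** *There is a grid, determined by $\bar a$ and $I$, such that for all $Q$ and $U$,*
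$$\operatorname{Leb}\{x:|H_{Q,U}(x)|\ge c\|Q\|_B\}\ge c\,v\mu .$$

*Proof.* We first find many short segments that cross the block. Let $S_-=\{\bar a\le\inf I\}$ and $S_+=\{\bar a\ge\sup I\}$, and let $S_0$ be the rest of the cube. Then $S_\pm$ have measure at least $\mu$, and $S_0$ has measure at most $r\mu/(16d)$.

Let $X$ be uniform, and let $X^{(k)}$ resample its $k$th coordinate. The Efron–Stein inequality gives
$$\mu/2\le\operatorname{Var}\mathbf 1_{S_-}(X)\le\sum_{k=1}^d\mathbb P\{X\in S_-,\ X^{(k)}\notin S_-\}.$$
For some $k$, therefore, $\mathbb P\{X\in S_-,X^{(k)}\in S_+\}\ge\mu/(4d)$. Thus the lines in direction $k$ that meet both $S_-$ and $S_+$ have cross-sectional measure at least $\mu/(4d)$. The lines that spend length at least $r/2$ in $S_0$ have measure at most $\mu/(8d)$.

Each remaining line contains a segment of length below $r/2$ that $\bar a$ maps onto the closure of $I$. Take two grids that differ by a shift of $r/2$ in direction $k$. Each segment lies within one cube of at least one grid. Choose a grid that works for a cross-section of at least $\mu/(16d)$.

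By Fubini's theorem, it suffices to find a subset of length $cv$ in each such segment on which $|H_{Q,U}|\ge c\|Q\|_B$. Fix a segment, of length $l$. It has two properties.

(i) For every interval $E\subset I$, the part where $\bar a\in E$ has length at least $c|E|$. This holds because $\bar a$ is Lipschitz.

(ii) Points whose values of $\bar a$ lie in different anchors are at least $cl$ apart. Indeed, along the segment $\widehat m$ oscillates by $O(|I|)$ and is within $O(r^\gamma)=O(v^\beta)$ of a polynomial of degree below $D$. This error is a small fraction of $|I|$. By Markov's polynomial inequality, the polynomial has derivative $O(|I|/l)$. Between different anchors it must change by at least $c|I|$, which proves the claim.

Normalize $\|Q\|_B=1$, and let $c_2$ be a small constant. Suppose that for some anchor, $|U|\ge c_2$ at every point of the segment where $\bar a$ lies in that anchor. Since $|G_{B'}'|\ge c_1$, property (i) gives the required subset.

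Otherwise each anchor supplies a point where $|U|<c_2$. By (ii) and Lagrange interpolation at these $D$ points, $|U|\le Cc_2$ on the whole segment. By Markov's polynomial inequality, $|Q|\ge1/2$ on a subinterval of $B$ of width $cv$. Since $|\widehat a-\bar a|=o(v)$, we get $|H_{Q,U}|\ge1/4$ wherever $\bar a$ lies in the middle half of that subinterval. Property (i) completes the proof. ∎

### B.3 From small balls to weights

Suppose first that the density is unknown. The functions $H_{Q,U}$ form a linear space of dimension $O(r^{-d})$. The sets in Lemma 2 thus have VC dimension $O(r^{-d})$. The relative VC inequality (Boucheron et al., 2005) gives, for all these sets $S$ at once,
$$\mathbb P(X\in S)\le2\,\mathbb P_n(S)+Cr^{-d}\ell/n,$$
where $\mathbb P_n$ is the empirical law. The failure probability can be any fixed negative power of $T$. By (B.2), each set contains at least $N\asymp nv\mu$ sample points.

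For $y\in\mathbb R^n$, let $\|y\|_{(N)}$ be the average of its $N$ largest absolute entries. We have shown
$$\|Q\|_B\le C\,\big\|(H_{Q,U}(X_i))_{i\le n}\big\|_{(N)} .$$
The dual of this norm is $\max\{\|\cdot\|_1,N\|\cdot\|_\infty\}$. Expand $Q$ in monomials rescaled to $B$. By the Hahn–Banach theorem, each coefficient can be written, for all $(Q,U)$, as
$$\sum_i\omega_iH_{Q,U}(X_i),\qquad\text{with}\quad \sum_i|\omega_i|\le C,\quad \max_i|\omega_i|\le C/N.\tag{B.3}$$
The weights do not depend on the purchases.

Apply these weights to bounded responses whose conditional mean is uniformly within $\delta$ of some $H_{Q,U}$. By Hoeffding's inequality and (B.2), the resulting polynomial satisfies
$$\|\widehat Q-Q\|_B\lesssim\delta+\sqrt{\ell/N}\lesssim\delta+v^\beta.\tag{B.4}$$

If the density is known, skip the VC step. Apply Hahn–Banach with the norm given by the largest conditional mean of $|H(X)|$ on a set of probability $cv\mu$. Each coefficient then equals $\mathbb E[\omega(X)H_{Q,U}(X)]$, where $\mathbb E|\omega(X)|\le C$ and $|\omega|\le C/(v\mu)$. With $\omega_i=\omega(X_i)/n$, Bernstein's inequality again gives (B.4).

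### B.4 Decoding a guess

Taylor's theorem and the equivalence of norms on polynomials give the following bound. For $G_1,G_2\in\mathcal G$ and a relevant cell $B$,
$$|G_1-G_2|+v|G_1'-G_2'|\lesssim\|G_1-G_2\|_B+v^\beta\quad\text{within distance }v\text{ of }B.\tag{B.5}$$
Rounding Taylor coefficients gives a set $\mathcal N_B\subset\mathcal G$, of size $T^{O(1)}$, that covers $\mathcal G$ to accuracy $O(v^\beta)$ on $B$.

A *guess* assigns an element $G_{B'}\in\mathcal N_{B'}$ to every anchor $B'$ at every scale. Fix one guess whose entries all satisfy $\|G_{B'}-G\|_{B'}\lesssim v^\beta$, and call it correct. It does not depend on the sample.

Given a guess and a target $B$, try each $G_B\in\mathcal N_B$. Use the responses $Y-G_{B'}(\widehat a(X))$ when $\bar a(X)\in B'$, and zero elsewhere, to compute $\widehat Q$ as in Appendix B.3. Keep the $G_B$ that minimizes $\|\widehat Q\|_B$.

To analyze this step for the correct guess, put $\delta_B=\|G-G_B\|_B$. We have
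$$G(\widehat a+u)-G_{B'}(\widehat a)=(G-G_{B'})(\widehat a)+G_{B'}'(\widehat a)\,u+(G'-G_{B'}')(\widehat a)\,u+O(\eta^2).$$
Let $Q$ be the Taylor polynomial of $G-G_B$ on $B$, and let $U$ be the cubewise Taylor polynomial of $u$. Recall that $\eta^2\le v^\beta$ and $r^\gamma=v^\beta$. By (B.5), the display equals $H_{Q,U}+O(v^\beta+\delta_B\eta/v)$. Since $\eta/v=o(1)$, inequality (B.4) gives
$$\big|\,\|\widehat Q\|_B-\delta_B\big|\le Cv^\beta+\delta_B/2 .$$
A union bound covers the $T^{O(1)}$ choices of scale, target and $G_B$. Some $G_B$ has $\delta_B\lesssim v^\beta$, so the minimizer does too.

For each guess, add to $\mathcal L$ one function in $\mathcal G$ that is within $Cv^\beta$ of $G_B$ on every relevant cell $B$ at every scale. Discard guesses for which the weights or this function do not exist. The correct guess survives, because $G$ itself qualifies. By (3.2),
$$\log|\mathcal L|\lesssim\ell\sum_vv^{-\beta/\gamma}\lesssim\ell w^{-\beta/\gamma}=\ell\theta^{-1/\tau}\le n\theta^4 .$$

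Let $\widetilde G$ come from the correct guess. If $\bar a(x)$ lies in the stratum of scale $v$, then (B.5) bounds $|\widetilde G-G|+|\widetilde G'-G'|$ at the true residual by $Cv^{\beta-1}$. Each of the $O(\ell)$ strata contributes $O(\mu v^{2\beta-2})=O(\theta^2)$ to (4.1). The omitted mass contributes $O(\theta^2)$. ∎

## Appendix C. Proof of Theorem 1

We show by induction that, with high probability at each step, every epoch starts with
$$\|p-p^*\|_2\le\ell\theta,\qquad |\widehat b-b^*|\le\theta,\qquad\text{and, if }e<\alpha,\quad\|\widehat m-m\|_\infty\le\eta .$$
This holds in the first epoch, where $\eta\ge\theta\ge T^{-\kappa}$. The next epoch's accuracies satisfy $\theta^+\ge\theta/\varrho$ and $\eta^+\ge\eta/\varrho$.

**Prices.** By Lemma 1(b), $p^*\in\mathcal K$. Step 1 therefore preserves the $L^2$ bound and ensures $\|p-p^*\|_\infty\le2T^{-\kappa}$. Put $\lambda=G(p-m)$. By (E2) and (3.2), the net in Step 2 has logarithmic size $O(\theta^{-d/\gamma}+\theta^{-1/\beta})=O(\bar n\theta^2)$. Hence (E1) gives $\|\widehat\lambda-\lambda\|_2\lesssim\theta$.

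For any $\widetilde G\in\mathcal G$, at $a=p(x)-m(x)$,
$$|\phi_{\widetilde G}(\widehat\lambda(x))-G'(a)|\lesssim|\widehat\lambda(x)-\lambda(x)|+|\widetilde G(a)-G(a)|+|\widetilde G'(a)-G'(a)|.$$
By Proposition 1, some candidate in Step 3 is within $C\sqrt\ell\,\theta$ of $G'(p-m)$ in $L^2$. The response $\zeta Y/\theta$ is bounded by $1/\theta$ and has conditional mean $G'(a)+O(\theta)$. By (E1),
$$\|\widehat\phi-G'(p-m)\|_2^2\lesssim\ell\theta^2+\frac{n\theta^4+\ell}{n\theta^2}\lesssim\ell\theta^2 .$$
By Lemma 1(c), an exact gradient step contracts $|p-p^*|$ pointwise by the factor $1-c_1/C_1$. The new price function therefore satisfies
$$\|p^+-p^*\|_2\le(1-c_1/C_1)\ell\theta+C\sqrt\ell\,\theta\le\ell\theta/\varrho\le\ell\theta^+ .$$

**Shadows.** Let $\bar R$, $\bar P$ and $\bar\Delta$ be the statewise mean revenue, transition matrix and mean gap of the rule in Step 2. Equation (2.1) gives
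$$\rho^*+h^*=\bar R+\bar\Delta+\bar Ph^*,$$
and Lemma 1(c) gives $\bar\Delta\lesssim\ell^2\theta^2$. The batch estimates $\bar R,\bar P,P_0,P_1$ within $C\sqrt{\ell/n}$. Let $\widehat h$ be the relative value of the estimated rule, and set $\widehat b=(\widehat P_1-\widehat P_0)\widehat h$. By (E5), its error is $O(\ell^2\theta^2+\sqrt{\ell/n})=o(\theta)$.

**Means, when $e<\alpha$.** Run two uniform-price batches of size $n'=\lceil n\theta^2\rceil$. By (3.2),
$$n'\ge\ell^4\sqrt{\bar n}\ge\ell^4w^{-(2\beta+1)/2},\qquad\text{so}\qquad(\ell/n')^{\beta/(2\beta+1)}=o(\eta).$$
Use the first batch to estimate $\mathbb E(\widehat m-m)$, and subtract the estimate from $\widehat m$. Now $u=\widehat m-m$ satisfies $|u|\le3\eta$ and $\mathbb Eu=o(\eta)$. Hence $\overline G=G+G'\,\mathbb Eu+O(\eta^2)=G+o(\eta)$. By (E4), the second batch gives $\widehat G=G+o(\eta)$ and $\widehat G'=G'+o(1)$.

On the records of Step 2, with $\widehat a=p(X)-\widehat m(X)$, form the bounded responses
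$$\widehat m(X)+\{\widehat G(\widehat a)-Y\}/\widehat G'(\widehat a).$$
Since $\mathbb E[Y\mid X]=G(\widehat a)+G'(\widehat a)u+O(\eta^2)$, their conditional mean is $m+o(\eta)$. By (E3) and (3.2), regression yields a new $\widehat m$ in the Hölder ball with error $o(\eta)$. This completes the induction.

**Aggregation.** Steps 2 and 3 have expected gap $O(\ell^2\theta^2)$ per period, and the uniform-price batches cost $O(n\theta^2)$. An epoch therefore costs $O(\ell^2n\theta^2)=O(\ell^6\bar n^e)$. The epochs grow geometrically, so their total cost is $O(\ell^6T^e)$. Initialization costs $O(\sqrt T)$, and the $O(\ell)$ failure events cost $o(1)$ in expectation. Inequality (2.2) completes the proof. ∎

## Appendix D. Proof of Theorem 2

### D.1 The reference market

Let the covariates be uniform. Give all states the same mean function and unit scale. Then $h^*=0$ for any kernels, and regret is the sum of the one-period revenue gaps.

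By mollifying a uniform law, choose a symmetric variance-one noise with a smooth density supported in $[-1.8,1.8]$. Let this density equal a constant $k$, close to $12^{-1/2}$, on $[-1.6,1.6]$. Denote the survival function by $g_0$. Both $g_0$ and $1-g_0$ are nonnegative with bounded second derivative on $\mathbb R$, so their square roots are Lipschitz.

For a reference mean $m^0$ with values in $[2,2.1]$, the optimal price and its residual are
$$p^0=\frac{m^0}2+\frac1{4k},\qquad a^0=p^0-m^0\in[-0.2,-0.1].$$
For small $|y|$, the price $p^0+y$ sells with probability $k(p^0-y)$.

The hard models are indexed by $\omega\in\{-1,1\}^M$. They have means $m_\omega=m^0+o(1)$ and tails $g_\omega(a)=g_0(a+\Psi_\omega(a))$. Here either $\Psi_\omega=0$ or
$$\Psi_\omega(a)=\varepsilon w^\beta\sum_{j=1}^M\omega_j\,\varphi\Big(\frac{a-a_j}w\Big),\tag{D.1}$$
with centers $a_j\in[-0.2,-0.1]$ spaced by $w$ and a small constant $\varepsilon$. The bump $\varphi\in C_c^\infty(-\frac12,\frac12)$ satisfies $\varphi(y)=y$ on $[-\frac14,\frac14]$ and $\int\varphi=\int y\varphi=0$.

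Since $g_\omega=g_0-k\Psi_\omega$, the noise keeps mean zero and variance one. The $\beta$-Hölder norm of $\Psi_\omega$ is $O(\varepsilon)$. Revenue has second derivative $-2k+O(\varepsilon)$ for residuals in $[-1.6,1.6]$. Its maximum exceeds $0.9$, and it is below $0.6$ for all other residuals. Hence, on $\mathcal P=[0,4]$,
$$\Delta_t\ge c\{p_t-p_\omega^*(X_t)\}^2.\tag{D.2}$$

Provided $m_\omega$ has bounded Hölder norm, Assumptions 1–4 hold with $\mathcal I=[-1,1]$, $\mathcal Z=[1.8,2.3]$ and $\mathcal Q=[1.5,2.3]$. For ZLZ's assumptions, use the last two as their enlarged intervals around $[1.9,2.2]$ and $[1.6,2.2]$, and take $\mathcal W=[-0.3,0]$ and $\mathcal W^{\rm b}=[-0.4,0.1]$. All margins are strict, and $\psi$ is $(\beta-1)$-Hölder by the implicit function theorem.

### D.2 A testing lemma

Write the purchase probability as $g_0(\chi_\omega(x,p))$, where $\chi_\omega=p-m_\omega+\Psi_\omega(p-m_\omega)$. Let $\omega^j$ be $\omega$ with its $j$th sign reversed.

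**Lemma 3.** *Let $E_1,\dots,E_M$ be disjoint covariate sets, each of probability at least $c/M$. Suppose that on $E_j$ the difference $p^*_\omega-p^0$ has magnitude at least $c\varepsilon\theta$ and changes sign with $\omega_j$. Suppose also that, for every $\omega$,*
$$\mathbb E_\omega\sum_{t\le T}\sum_{j\le M}(\chi_\omega-\chi_{\omega^j})^2(X_t,p_t)\le C\varepsilon^2M.\tag{D.3}$$
*If $\varepsilon$ is a small enough constant, then some $\omega$ has regret at least $c\varepsilon^2T\theta^2$.*

*Proof.* Let $\mathsf h_{t,j}$ be one minus the Hellinger affinity between the laws of $Y_t$ under $\omega$ and $\omega^j$, given $(X_t,p_t)$. The Lipschitz square roots give $\mathsf h_{t,j}\le C(\chi_\omega-\chi_{\omega^j})^2$.

Stop just before the first purchase at which the running sum of $\mathsf h_{t,j}$ would exceed $1/32$. By backward induction, the two stopped experiments have affinity at least $31/32$. Their total variation distance is thus at most $1/4$. Bounding the probability of stopping by Markov's inequality,
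$$\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^j})\le\tfrac14+32\,\mathbb E_\omega\sum_t\mathsf h_{t,j}.$$
By (D.3), the average of this bound over $j$ is at most $1/2$.

Given $X_t\in E_j$, the sign of $p_t-p^0(X_t)$ is a test of $\omega_j$ based on the past. Its error probability, averaged over $j$ and $\omega$, is at least $1/4$. By (D.2), each error costs $c\varepsilon^2\theta^2$. Summing over $t$ proves the lemma. ∎

### D.3 Three families

**Concealed bumps.** Take
$$M=\lceil T^{1/(4\tau+1)}\rceil,\qquad w=\tfrac1{20}M^{-\max\{1,\gamma/\beta\}},\qquad \theta=w^{\beta-1}\asymp M^{-\tau}.$$
Let $m^0(x)=2+2Mwx_1$, so that $a^0(x)=a^0(0)-Mwx_1$. Use (D.1) with $a_j=a^0(0)-(j-\frac12)w$, and set
$$m_\omega(x)=m^0(x)+\Psi_\omega(a^0(x))=m^0(x)+\varepsilon w^\beta\sum_j\omega_j\,\varphi(j-\tfrac12-Mx_1).$$
Since $w^\beta\le M^{-\gamma}$, these means have bounded $\gamma$-Hölder norm. At the price $p^0+y$,
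$$\chi_\omega-(a^0+y)=\Psi_\omega\big(a^0+y-\Psi_\omega(a^0)\big)-\Psi_\omega(a^0)=O\big(\varepsilon\theta(|y|+\theta)\big).\tag{D.4}$$

Let $E_j=\{x:|j-\frac12-Mx_1|\le\frac18\}$. For $x\in E_j$ and $|y|\le w/16$, both arguments in (D.4) lie where the $j$th bump is linear. The purchase probability is then
$$k\{p^0-(1+\varepsilon\omega_j\theta)y+O(\varepsilon\theta w)\},\tag{D.5}$$
with a remainder that does not depend on $y$. Revenue is stationary at $y=-\frac12\varepsilon\omega_j\theta p^0(1+o(1))$. This point lies in the stated range because $\theta\le w$ and $\varepsilon$ is small. By concavity it is the optimum, so the separation in Lemma 3 holds.

For every $x$, marginal revenue at $p^0$ is $O(\theta)$, so $|p^*_\omega-p^0|\lesssim\theta$. If some $\omega$ has regret above $T\theta^2$, there is nothing to prove. Otherwise (D.2) gives
$$\mathbb E_\omega\sum_t\{p_t-p^0(X_t)\}^2\lesssim T\theta^2\quad\text{for every }\omega .$$
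Reversing $\omega_j$ changes $\chi_\omega(x,p)$ only if $a^0(x)$ or $p-m_\omega(x)$ lies in the support of bump $j$. At most two indices qualify. By (D.4), the left side of (D.3) is $O(\varepsilon^2T\theta^4)=O(\varepsilon^2M)$. Lemma 3 gives regret of order at least $T\theta^2\asymp T^{(2\tau+1)/(4\tau+1)}$.

**Visible bumps.** Take $M=\lceil T^{1/(2\beta+1)}\rceil$, $w=1/(20M)$ and $\theta=w^{\beta-1}$. Define $m^0$, $\Psi_\omega$ and $E_j$ as above, but keep $m_\omega=m^0$. Formula (D.5) still holds. The left side of (D.3) is $O(\varepsilon^2Tw^{2\beta})=O(\varepsilon^2M)$. This gives $T\theta^2\asymp T^{3/(2\beta+1)}$.

**Mean bumps.** Take $\Psi_\omega=0$, $m^0=2$, $1/h=\lceil T^{1/(2\gamma+d)}\rceil$, $M=h^{-d}$ and $\theta=h^\gamma$. Let $x_j$ be the centers of the grid cubes of side $h$. Let $\Phi\in C_c^\infty((-\frac12,\frac12)^d)$ equal one on $[-\frac14,\frac14]^d$, and set
$$\Xi_\omega(x)=\varepsilon\theta\sum_j\omega_j\,\Phi\Big(\frac{x-x_j}h\Big),\qquad m_\omega=2+\Xi_\omega .$$
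Then $p^*_\omega-p^0=\Xi_\omega/2$, so the central subcubes serve as the sets $E_j$. The left side of (D.3) is $O(\varepsilon^2T\theta^2)=O(\varepsilon^2M)$. This gives $T\theta^2\asymp T^{d/(2\gamma+d)}$ and completes the proof of Theorem 2. ∎

### D.4 Covariate-dependent scales

For Remark 1, we rotate demand locally about an uninformative price, in the manner of N. Chen and Gallego (2021). Take $m^0=2$ and define $\Xi_\omega$ with $1/h=\lceil T^{1/(4\gamma+d)}\rceil$. Use the noise $g_0$, the mean $2-a^0\Xi_\omega$ and the scale $1+\Xi_\omega$.

At the price $p^0+y$, the purchase probability is $g_0(\chi_\omega)$ with $\chi_\omega=a^0+y/(1+\Xi_\omega)$. Hence $p^*_\omega-p^0=p^0\Xi_\omega/2$, inequality (D.2) holds, and $\sum_j(\chi_\omega-\chi_{\omega^j})^2\lesssim\varepsilon^2\theta^2y^2$. Since $T\theta^4\lesssim M$, the argument for concealed bumps gives regret of order at least $T\theta^2\asymp T^{(2\gamma+d)/(4\gamma+d)}$. ∎
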